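# The stability gap of the spherical McCulloch–Pitts neuron beyond capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a neuron with $N$ spherical synapses and $\alpha N$ Gaussian patterns, whose cost is the number of patterns not stored with margin $\kappa$. The load is beyond capacity, meaning that a positive fraction of errors is unavoidable. Starting from the recently proved Parisi formula at positive temperature, we show that as $N\to\infty$ all near-minimizers of the cost have the same distribution of local stabilities. The sign of $\kappa$ decides its form. For $\kappa>0$ there is a gap below the margin, the density of errors vanishes linearly at its lower edge, and fewer than $N$ patterns lie on the margin. For $\kappa=0$ there is still a gap, but the density vanishes quadratically, and $N$ patterns lie on the margin to leading order. For $\kappa<0$ the gap is closed, and the density is positive below the margin but vanishes there faster than any power. For $\kappa\ge0$ the scaled order parameter function diverges like $(1-q)^{-1/2}$. All power laws are proved as two-sided bounds. The linear edge predicted by Györgyi and Reimann is thus correct at positive margin, and only there.

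## I. Introduction and Overview

### A. Introduction

A neuron that is given more random patterns than it can store must give some of them up. Gardner and Derrida [1,2] asked how to choose the synapses so that as few as possible are lost. Much of the answer is contained in the distribution $\rho$ of the local stabilities of an optimal neuron.

In the replica symmetric approximation [3], $\rho$ has a Dirac peak at the margin $\kappa$ and an empty interval just below it. Patterns that are almost stored get repaired, so the remaining errors are large. This gap itself destabilizes the replica symmetric solution [4], and the replica calculation remains unstable after any finite number of symmetry breaking steps [5,6].

Györgyi and Reimann [7,8] therefore proposed a solution with continuous replica symmetry breaking. In it a zero temperature susceptibility $\eta$ is taken to be positive, which produces a gap of width $\sqrt{2\eta}$. They solved the equations numerically at $\kappa=0$, $\alpha=3$ and at $\kappa=\alpha=1$, and ran a simulation at the second point. Their conclusion was that the density vanishes *linearly* at the lower edge of the gap. Finite step approximations give a jump there, so the edge is an observable test of the theory.

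On the rigorous side, the capacity for $\kappa\geq0$ has long been known [9], and bounds on the minimal error were given in [10]. The free energy formula of [7,8] has recently been proved for bounded continuous potentials at positive temperature [11]; see also [12,13]. That formula does not say whether $\eta>0$, nor how the order parameter behaves near overlap one. Microscopic laws have been proved for a different problem, the jamming threshold at $\kappa=-1$ with a quadratic penalty [14]. To our knowledge, neither the gap nor its edge had been established for the error-counting neuron.

Here we settle both questions at every margin and every load beyond capacity. With $h$ the distance below the upper end of the range of the errors, the outcome is as follows.

| Margin | Gap | Density of errors as $h\to0$ | Patterns on the margin, per synapse |
|---|---|---|---|
| $\kappa>0$ | open | of order $h$ | strictly between $0$ and $1$ |
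| $\kappa=0$ | open | of order $h^2$ | exactly $1$ |
| $\kappa<0$ | closed | positive, at most $Ce^{-c/h}$ | not determined here |

The three cases come from one sum rule. Take two replicas that separate at overlap $q$. On a given pattern, correlate the force in one replica with the violation, or with the slack, in the other. At the overlaps that carry weight, stationarity fixes the difference of these two correlations to be a positive multiple of $\kappa(1-q)$. If there is a gap, the first correlation measures the mass within $\sqrt{1-q}$ of its edge, while the second is of order $(1-q)^{3/2}$. The edge mass is then of order $1-q$ for $\kappa>0$ and $(1-q)^{3/2}$ for $\kappa=0$. For $\kappa<0$ it would have to be negative. Most of the work lies in proving that the gap does exist for $\kappa\ge0$, and in controlling the edge without any prior knowledge of the order parameter.

Several ideas are taken from earlier work. In the physics of the Sherrington–Kirkpatrick model, marginal stability is known to lead to a linear pseudogap [15]. Its connection with the number of contacts is familiar from jamming [16]. The control representation and the form of the stationarity conditions come from [17,18], and the zero temperature functional and its martingale form appear in [13]. The transformed density and the Brownian bridge formula that we use also occur in the recent proofs of full replica symmetry breaking for the Sherrington–Kirkpatrick model [19,20]. Our comoving frame is the tilting symmetry of Parisi's equation found in Section VI C of [8].

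### B. Overview

Section II defines the model and states the results. Section III describes the zero temperature solution, identifies $\rho$, and derives the sum rule. Section IV decides when the gap is open. Section V treats its edge and the Dirac peak. Three technical arguments are given in the Appendices.

## II. The Storage Problem Beyond Capacity

### A. The model

Let $S^1,\dots,S^M$, with $M=\lfloor\alpha N\rfloor$, be independent standard Gaussian vectors in $\mathbb R^N$. The desired outputs are absorbed into their signs. For couplings $J$ with $|J|^2=N$, the local stabilities and the cost are
$$\Delta^\mu=J\cdot S^\mu/\sqrt N,\qquad \mathcal H(J)=\#\{\mu:\Delta^\mu<\kappa\}.$$
We work with the reward $u(y)=\mathbf 1\{y\ge\kappa\}$.

Throughout, $B$ is a standard Brownian motion, $G(y,t)$ is the centered Gaussian density of variance $t$, and $H(x)=\int_x^\infty G(y,1)\,dy$. We abbreviate $\tau=1-q$. Positive constants $c,C$ may change from line to line. The notation $f\asymp g$ means $cg\le f\le Cg$.

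### B. The ground state energy

Let $\mathcal D$ be the set of continuous, concave, nonincreasing functions $D:[0,1]\to[0,\infty)$ with $D(0)>0$. Put
$$\xi(q)=-D'(q^{+}),\qquad \eta=D(1),\qquad \ell(q)=D(q)/\tau .$$
Here $\xi$ is the scaled order parameter function (OPF), corresponding to $\beta x(q)$ in [8]. It defines a measure $d\xi$ on $[0,1)$, with $\xi(0^-)=0$. By concavity, $\ell$ is nondecreasing and $\xi\le\ell\le D(0)/\tau$.

For a bounded reward $U$, define
$$\Psi_U(D)=\sup_{v,z}\mathbb E\Big[U\Big(B_1+\int_0^1\xi v\,dq+\eta z\Big)-\frac12\int_0^1\xi v^2dq-\frac\eta2z^2\Big],\tag{2.1}$$
$$\mathcal P_U(D)=\alpha\Psi_U(D)+\frac12\int_0^1\frac{dq}{D(q)} .\tag{2.2}$$
The process $v$ is progressively measurable, and $z$ is a function of the whole Brownian path. Write a square integrable functional of the path as $W=w+\int_0^1\psi\,dB$. Appendix A shows that
$$\Psi_U(D)=\sup_W\Big\{\mathbb E\,U(B_1+W)-\tfrac12\|W\|_D^2\Big\},\qquad \|W\|_D^2=\frac{w^2}{D(0)}+\int_0^1\frac{\mathbb E\psi_q^2}{D(q)}\,dq.\tag{2.3}$$
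In particular, $\Psi_U$ is nondecreasing in $D$.

Our input from spin glass theory is Theorem 1.1 of [11], rewritten here with $\xi=\beta x$. For bounded continuous $U$ and $\beta>0$, with $dJ$ the uniform probability measure on the sphere,
$$\frac1{\beta N}\log\int e^{\beta\sum_\mu U(\Delta^\mu)}dJ\ \longrightarrow\inf_{D\in\mathcal D:\ \eta=0,\ \xi\le\beta}\Big\{\alpha\Psi_U(D)+\frac12\int_0^1\Big(\frac1D-\frac1{\beta\tau}\Big)dq\Big\}\tag{2.4}$$
in probability. Appendix A deduces its zero temperature form.

**Proposition 1.** *Let $U$ be bounded and Lipschitz, or the sum of $u$ and such a function. For every $D\in\mathcal D$,*
$$\max_JN^{-1}\sum_\mu U(\Delta^\mu)\le\mathcal P_U(D)+o(1)$$
*in probability. Moreover, $\min\mathcal H/M$ converges in probability to the number $\varepsilon$ given by $\alpha(1-\varepsilon)=\inf_{\mathcal D}\mathcal P_u$. The infimum is attained if $\varepsilon>0$. Finally, $\varepsilon>0$ whenever $\alpha>\alpha_c(\kappa)=1/\mathbb E(\kappa-B_1)_+^2$.*

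We say that the neuron is *beyond capacity* if $\varepsilon>0$. For $\kappa\ge0$ this includes every load above Gardner's capacity $\alpha_c(\kappa)$, where $\alpha_c(0)=2$.

### C. Results

**Theorem 1.** *Assume $\varepsilon>0$. There are a probability measure $\rho$ and a number $g\ge0$, depending only on $\alpha$ and $\kappa$, with the following properties.*

*For every bounded Lipschitz $\omega$ and every sequence $\theta_N\to0$,*
$$M^{-1}\sum_\mu\omega(\Delta^\mu)\to\int\omega\,d\rho$$
*in probability, uniformly over all $J$ with $\mathcal H(J)\le\min\mathcal H+\theta_NN$.*

*Put $y_0=\kappa-g$. Then $\rho([y_0,\kappa))=0$. On $(-\infty,y_0)$ the measure $\rho$ has mass $\varepsilon$ and a strictly positive density $\rho(y)$. As $h\downarrow0$:*

1. *If $\kappa>0$, then $g>0$, $\ \rho(y_0-h)\asymp h$, and $0<\alpha\rho(\{\kappa\})<1$.*
2. *If $\kappa=0$, then $g>0$, $\ \rho(y_0-h)\asymp h^2$, and $\alpha\rho(\{0\})=1$.*
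3. *If $\kappa<0$, then $g=0$ and $\rho(\kappa-h)\le Ce^{-c/h}$.*

**Theorem 2.** *Assume $\varepsilon>0$. Every minimizer of $\mathcal P_u$ has $\eta=g^2/2$. If $\kappa\ge0$, its OPF satisfies $\xi(q)\asymp(1-q)^{-1/2}$ as $q\uparrow1$.*

The gap also gives an inequality for every coupling vector, optimal or not.

**Corollary.** *Assume $\varepsilon>0$ and $\kappa\ge0$. Uniformly in $J$, with an error that is $o(N)$ in probability,*
$$\mathcal H(J)-\min\mathcal H\ \ge\sum_{\mu:\ y_0<\Delta^\mu<\kappa}\Big(\frac{\Delta^\mu-y_0}{g}\Big)^2-o(N).$$

From now on $\varepsilon>0$, and $D$ is a fixed minimizer of $\mathcal P_u$. In particular $\int_0^1dq/D<\infty$. Constants may depend on $\alpha$, $\kappa$ and $D$. We set $g=\sqrt{2\eta}$ and $y_0=\kappa-g$.

## III. The Parisi Solution at Zero Temperature

### A. The fields

Let $\varphi(q,y)$ be the value of problem (2.1) for $U=u$, posed on $[q,1]$ and started from $y$. Then $0\le\varphi\le1$, and $\varphi$ is nondecreasing in $y$. Maximizing over $w$ last in (2.3) shows that $\varphi+y^2/2D(q)$ is convex in $y$. So $\varphi(q,\cdot)$ is Lipschitz for $q<1$.

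The field solves Parisi's partial differential equation,
$$\partial_q\varphi=-\tfrac12\partial_y^2\varphi-\tfrac12\xi(\partial_y\varphi)^2,\qquad\varphi(1,y)=u_\eta(y),\tag{3.1}$$
where
$$u_t(y)=\max\Big\{0,\,1-\frac{(\kappa-y)_+^2}{2t}\Big\},\qquad u_0=u .$$
All its $y$-derivatives are bounded and continuous on $[0,t]\times\mathbb R$ for $t<1$. This is the standard control and regularity theory [17,18]. Its Duhamel argument needs only Lipschitz terminal data and a bounded coefficient. For $\eta=0$ one first replaces $u$ by the ramps of Appendix A, whose values converge uniformly on $[0,t]\times\mathbb R$.

Write $m=\partial_y\varphi$ and $\chi=\partial_y^2\varphi$. The convexity above gives
$$\chi\ge-1/D,\qquad m(q,y)\le\frac{\varphi(q,y+h)-\varphi(q,y)}h+\frac h{2D}\quad(h>0),\qquad0\le m\le\sqrt{2/D}.\tag{3.2}$$

On $[q,1]$ the function $D(s)$ lies between the linear function $\ell(q)(1-s)$ and the constant $D(q)$. Both comparison problems are explicit, so
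$$\ell^{-1}\log\mathbb E\,e^{\ell u(y+B_\tau)}\le\varphi(q,y)\le\mathbb E\,u_{D(q)}(y+B_\tau).\tag{3.3}$$
Since $H(x)\ge e^{-x^2/2}/(3+3x)$ for $x\ge0$, the lower bound implies
$$\varphi(q,y)\ge u_{D(q)}(y)-\ell^{-1}\log(3+3\sqrt{2\ell}),\qquad \xi(q)\big(1-\varphi(q,y)\big)\le\log2\quad\text{for }y\ge\kappa.\tag{3.4}$$

Let $dX=\xi\,m(q,X)\,dq+dB$ with $X_0=0$. By (3.2) the total drift is bounded, so $X_1$ exists. Put $m_q=m(q,X_q)$, $\chi_q=\chi(q,X_q)$ and $Y_q=X_q+D(q)m_q$. Itô's formula gives
$$d\varphi=\tfrac12\xi m^2dq+m\,dB,\qquad dm=\chi\,dB,\qquad d\,\mathbb E\chi=-\xi\,\mathbb E\chi^2dq,\qquad dY=(1+D\chi)\,dB.\tag{3.5}$$
By Girsanov's theorem and integration by parts, the law of $X$ on $[0,q]$ has density
$$\exp\Big(\xi(q)\varphi(q,B_q)-\int_{[0,q]}\varphi(s,B_s)\,d\xi(s)\Big)\tag{3.6}$$
with respect to Wiener measure. Thus $X_q$ has a positive density $P(q,y)$. As $\varphi(q,\cdot)$ runs from $0$ to $1$, it follows that $m_0=\mathbb Em_q>0$.

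The martingale $Y_q$ converges almost surely and in $L^2$. We call its limit $Y$. If $\eta=0$, then $Y=X_1$.

Suppose $\eta>0$. By (3.2), the flow $X_{1/2}\mapsto X_q$ has derivative at least $D(q)/D(1/2)\ge\eta/D(0)$. Hence $P(q,y)\le C$ for $1/2\le q\le1$, and $X_1$ has no atoms. Semiconvexity then gives $m_q\to m_1=u_\eta'(X_1)$, that is,
$$m_1=\frac{\kappa-X_1}\eta\,\mathbf 1\{y_0<X_1<\kappa\},\qquad Y=\begin{cases}\kappa&\text{if }y_0<X_1<\kappa,\\X_1&\text{otherwise.}\end{cases}\tag{3.7}$$

In both cases $\lim_{q\to1}\varphi(q,X_q)\le u(Y)-\frac12\eta m_1^2$, where terms containing $\eta$ are absent if $\eta=0$. In that case the inequality follows from (3.3). Together with (3.5), it shows that $v=m$ is an optimal control. Accordingly, $W=Y-B_1$ is optimal in (2.3), with
$$w=D(0)m_0,\qquad\psi_q=D(q)\chi_q .$$

The same construction applies from any starting point $(q,y)$. Let $\pi(q,y)=\mathbb P(Y\ge\kappa\mid X_q=y)$. Then $\varphi\le\pi$.

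### B. Exponential bounds

For $\sigma\ge0$ put
$$A^\sigma_s=\varphi(s,X_s)-\sigma X_s-\tfrac12\sigma^2D(s).$$
By (3.5), $dA^\sigma=\frac12\xi(m-\sigma)^2ds+(m-\sigma)\,dB$. Since $\xi$ is nondecreasing, $e^{-\lambda A^\sigma_s}$ is a supermartingale on $[q,1)$ whenever $0\le\lambda\le\xi(q)$. Moreover, $A_1^\sigma\le u(Y)-\sigma Y$. For such $\lambda$, Fatou's lemma yields
$$1-\pi\le e^{-\lambda\varphi},\qquad\pi\le\exp\Big(-\lambda\big[\varphi-1+\sigma(\kappa-y)-\tfrac12\sigma^2D\big]\Big),\tag{3.8}$$
where all fields are evaluated at $(q,y)$.

### C. The distribution of stabilities

The following lemma is proved in Appendix B.

**Lemma 1.** *Let $\omega$ be bounded and Lipschitz. Let $|\zeta|\le CD$, with $D+t\zeta\in\mathcal D$ for small $t>0$. Then*
$$\frac d{dt}\Psi_{u+t\omega}(D)\Big|_{0}=\mathbb E\,\omega(Y),\qquad\frac d{dt}\Psi_u(D+t\zeta)\Big|_{0^+}=\frac12\Big(m_0^2\zeta(0)+\int_0^1\zeta\,\mathbb E\chi_q^2\,dq\Big).$$

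Let $J$ be a near-minimizer as in Theorem 1. Proposition 1 gives, for either sign of $t$,
$$\frac tN\sum_\mu\omega(\Delta^\mu)\le\mathcal P_{u+t\omega}(D)-\mathcal P_u(D)+o(1).$$
Let $N\to\infty$ and then $t\to0$. This proves the convergence statement of Theorem 1, with $\rho$ the law of $Y$. In particular, this law does not depend on the choice of $D$. By (3.7), $\rho([y_0,\kappa))=0$.

Locally uniformly in $y<y_0$, the upper bound in (3.3) gives $\varphi(q,y)\le e^{-c/\tau}$ as $q\to1$. We may therefore let $q\to1$ in (3.6), tested against functions supported in $(-\infty,y_0)$. With $\tilde B$ a standard Brownian bridge on $[0,1]$,
$$\rho(y)=G(y,1)\,\mathbb E\exp\Big(-\int_{[0,1)}\varphi(s,\tilde B_s+sy)\,d\xi(s)\Big),\qquad y<y_0 .\tag{3.9}$$
The integral is almost surely finite, so $\rho(y)>0$. Hence $y_0$ is determined by $\rho$, and every minimizer has the same $\eta$. Formula (3.9) also shows that $\rho(y)/G(y,1)$ is nonincreasing.

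### D. Stationarity and the sum rule

Let $\mathcal S\subset[0,1)$ be the support of $d\xi$, and define
$$F(q)=\alpha\,\mathbb Em_q^2-\int_0^q\frac{ds}{D(s)^2},\qquad\mathcal F(q)=\int_q^1F(s)\,ds .$$
Then $F'=\alpha\mathbb E\chi^2-D^{-2}$ and $\int D|F'|<\infty$. By Lemma 1 and minimality,
$$F(0)\zeta(0)+\int_0^1F'\zeta\,dq\ge0$$
for every admissible $\zeta$. We make three choices.

- The choice $\zeta(q)=1-\max(q,s)$ gives $\mathcal F(s)\ge0$.
- If $\eta>0$, the choice $\zeta=\pm1$ gives $F(1)=0$.
- The choice $\zeta=\pm D$ gives $\eta F(1)+\int\mathcal F\,d\xi=0$, because $D(q)=\eta+\int(1-\max(q,s))\,d\xi(s)$.

So $\mathcal F$ vanishes on $\mathcal S$. Since $F(0)>0$, we have $\mathcal F(0)>0$ and $0\notin\mathcal S$. Altogether,
$$\mathcal F\ge0\ \text{ on }[0,1],\qquad\mathcal F=F=0\ \text{ on }\mathcal S,\qquad\lim_{q\to1}D(q)F(q)=0 .\tag{3.10}$$
For $\eta=0$, the last statement follows by dominated convergence from $\int D|F'|<\infty$.

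The third choice can also be written as $\alpha\|W\|_D^2=\int dq/D$. Hence $\mathcal P_u(D)=\alpha\mathbb Eu(Y)$, which says that $\rho((-\infty,\kappa))=\varepsilon$.

**Lemma 2 (sum rule).** *Let $b=\alpha\kappa m_0$, which has the sign of $\kappa$. For all $q<1$,*
$$\alpha\,\mathbb E\chi_q+\frac1{D(q)}+\xi(q)F(q)=b,\tag{3.11}$$
$$\alpha\,\mathbb E\big[m_q(\kappa-Y_q)\big]+D(q)F(q)=b\,(1-q).\tag{3.12}$$

*Proof.* By (3.5), the left side of (3.11) has differential $F\,d\xi$. This vanishes by (3.10), so that side equals a constant $b'$. Again by (3.5), the left side of (3.12) has derivative $-b'$. Its value at $q=0$ is $\alpha\kappa m_0$. It remains to show that it tends to zero as $q\to1$.

The dilation $Y\mapsto\kappa+(1+t)(Y-\kappa)$ leaves $u(Y)$ unchanged. It replaces $(w,\psi)$ by $(w+t(w-\kappa),\,\psi+t(1+\psi))$, which has finite norm since $\int dq/D<\infty$. Optimality in (2.3) forces
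$$\frac{w(w-\kappa)}{D(0)}+\int_0^1\frac{\mathbb E\,\psi(1+\psi)}D\,dq=0 .$$
Therefore
$$\mathbb E[m_q(\kappa-Y_q)]=m_0(\kappa-w)-\int_0^q\frac{\mathbb E\,\psi(1+\psi)}{D}\,ds\longrightarrow0 .$$
Together with (3.10), this completes the proof. ∎

## IV. Opening and Closing of the Gap

### A. A first bound on the order parameter function

Let $n(q,y)=\kappa-y-D(q)m(q,y)$, so that $n(q,X_q)=\kappa-Y_q$. Write $n_\pm$ for its positive and negative parts. For any $\kappa$, and $q$ close to $1$, we claim that
$$\mathbb E[m\,n_-](q)\ge c\,\tau^{3/2}/D(q).\tag{4.1}$$

For $y\ge\kappa$ we have $n_-\ge y-\kappa$. By (3.4) and (3.6) we also have $P(q,y)\ge G(y,q)/2$ there. Thus
$$\mathbb E[m\,n_-]\ge c\int_\kappa^{\kappa+1}(y-\kappa)\,m\,dy=c\int_\kappa^{\kappa+1}\big(\varphi(q,\kappa+1)-\varphi(q,y)\big)\,dy .$$
The zero control gives $1-\varphi(q,\kappa+1)\le H(\tau^{-1/2})$. The upper bound in (3.3) gives $1-\varphi(q,y)\ge c\tau/D(q)$ for $y\le\kappa+\sqrt\tau$. This proves (4.1).

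The next lemma makes no assumption on $\eta$. Its idea is that a large OPF drives the process away from the boundary between stored and lost patterns. The positive term in the sum rule then becomes too small to balance (4.1).

**Lemma 3.** *If $\kappa\ge0$, then $\xi(q)^2/D(q)\le C\tau^{-5/4}\log(2/\tau)$ for all $q<1$.*

*Proof.* First let $q\in\mathcal S$ be close to $1$. Put $D=D(q)$ and $\lambda=\xi(q)$. For $s\in[q,q+\tau/2]$ write $D_s=D(s)$, so that $D/2\le D_s\le D$. We show that
$$\mathbb E[m\,n_+](s)\le\tau^3+\tau^{-C}\exp\Big(-\frac{\lambda^2(s-q)}{4D}\Big).\tag{4.2}$$

The event $|X_s|>1/\tau$ contributes less than any power of $\tau$, so take $|y|\le1/\tau$. Given $X_s=y$, we have $Y\ge y+B_1-B_s$. By the Cauchy–Schwarz inequality,
$$n_+(s,y)\le C\tau^{-1}(1-\pi(s,y))^{1/2}.$$
Next use (3.2) with $h=\tau^6$, together with $\varphi\le\pi\le\pi^{1/2}$:
$$m(s,y)\le\tau^{-6}\pi(s,y+h)^{1/2}+C\tau^5 .$$
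Insert (3.8) with slope $2\sigma$, where $0\le\sigma\le\sqrt{2/D}$. Since $\lambda\sigma h\le C$ and $\varphi$ is monotone,
$$m\,n_+\le C\tau^4+C\tau^{-7}\exp\Big(-\lambda\big[\varphi(s,y)-\tfrac12+\sigma(\kappa-y)-\sigma^2D_s\big]\Big).$$

At $y=X_s$ the bracket equals $A_s^\sigma$ plus a constant. Now condition on $X_q=y$. By the supermartingale property, the mean of the exponential is at most
$$\exp\Big(-\lambda\big[\varphi(q,y)-\tfrac12+\sigma(\kappa-y)-\tfrac12\sigma^2(D+D_s)\big]\Big).$$
Choose $r=\min\{(\kappa-y)_+,\sqrt{2D}\}$ and $\sigma=r/(D+D_s)$. By (3.4) and $\lambda\le\ell$, we may replace $\varphi(q,y)$ by $u_D(y)=1-r^2/2D$ at the price of a factor $\tau^{-C}$. The bracket is then at least
$$\frac12-\frac{r^2}{2D}+\frac{r^2}{2(D+D_s)}\ \ge\ \frac{D-D_s}{2(D+D_s)}\ \ge\ \frac{\lambda(s-q)}{4D}.$$
This proves (4.2).

Let $\theta=\theta_0\tau^{1/4}$, with $\theta_0$ a small constant. Suppose that $\mathbb E[m\,n_+](s)\le\tau^2$ throughout $[q+\theta\tau,\,q+\tau/2]$. As $b\ge0$, (3.12) and (4.1) give $F(s)\ge c\tau^{3/2}/D^2$ on that interval. On $[q,q+\theta\tau]$ we use $F(q)=0$ and $F'\ge-4/D^2$. For small $\theta_0$ we obtain
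$$\int_q^{q+\tau/2}F\,ds\ge(c-2\theta_0^2)\,\tau^{5/2}/D^2>0 .$$
But this integral equals $-\mathcal F(q+\tau/2)\le0$, a contradiction. Hence $\mathbb E[m\,n_+](s)>\tau^2$ for some $s\in[q+\theta\tau,\,q+\tau/2]$. Now (4.2) gives $\lambda^2\theta\tau/D\le C\log(1/\tau)$, which is the assertion on $\mathcal S$.

Off $\mathcal S$ the OPF is locally constant, so $\xi^2\tau/D=\xi^2/\ell$ is nonincreasing there. The bound $C\tau^{-1/4}\log(2/\tau)$ for this quantity increases with $q$. It therefore extends to all $q$. ∎

### B. The gap is open for $\kappa\ge0$

Suppose that $\eta=0$. Since $\int dq/D<\infty$, the OPF is unbounded, so $\mathcal S$ accumulates at $1$. For $q\in\mathcal S$, the condition $F(q)=0$ and (3.2) give
$$\int_0^q\frac{ds}{D(s)^2}=\alpha\,\mathbb Em_q^2\le\alpha m_0\sqrt{2/D(q)}.\tag{4.3}$$
On $[q-\tau,q]$ we have $D(s)\le2D(q)$. Hence $D(q)\ge c\tau^{2/3}$ on $\mathcal S$ near $1$.

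If $\kappa\ge0$, we can also integrate Lemma 3, using $(\sqrt D)'=-\xi/2\sqrt D$. This gives $D(q)\le C\tau^{3/4}\log(2/\tau)$. The two bounds are incompatible as $q\to1$. Therefore **$\eta>0$ whenever $\kappa\ge0$**.

The Corollary follows at once. Define
$$\tilde u(y)=u(y)+g^{-2}(y-y_0)^2\,\mathbf 1\{y_0<y<\kappa\}.$$
This function is bounded and Lipschitz, and $1-\tilde u$ is a one-sided form of the minimax concave penalty [21]. For each $y$, the function $y'\mapsto\tilde u(y')-(y'-y)^2/2\eta$ is affine on $[y_0,\kappa]$. Also $\tilde u=u$ outside the interior of that interval. So maximization over $z$ in (2.1) gives the same result for $\tilde u$ as for $u$, and $\mathcal P_{\tilde u}(D)=\mathcal P_u(D)$. By Proposition 1, $\max\sum\tilde u\le\max\sum u+o(N)$, which is the Corollary.

### C. Two-replica correlations

In this subsection we assume $\eta>0$, with $\kappa$ arbitrary. Put $\delta(q)=D(q)-\eta=\int_q^1\xi$.

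Let $(X',Y')$ be a replica that agrees with $X$ up to time $q$ and is conditionally independent of it afterwards. Define
$$I_-(q)=\mathbb E[m_1(\kappa-Y')_+],\qquad I_+(q)=\mathbb E[m_1(Y'-\kappa)_+],$$
$$\Theta(q)=\mathbb P(X_1>y_0>X_1')=\mathbb E\big[\pi(1-\pi)(q,X_q)\big].$$
The first two correlate the force $m_1$ with the violation and with the slack. The third is nonincreasing, because $\pi(q,X_q)$ is a martingale. The sum rule (3.12) becomes
$$DF=b\tau+\alpha I_+-\alpha I_- .\tag{4.4}$$

**Lemma 4.** *If $\eta>0$, then as $q\to1$,*
$$I_+\asymp\tau^{3/2},\qquad\Theta-O(\tau^{10})\le I_-\le3\Theta+O(\tau^{10}).$$

*Proof.* The product $m_1(\kappa-Y')_+$ vanishes unless $X_1>y_0>X_1'$. On that event it lies in $[1,3]$ as soon as $|X_1-X_1'|\le g/2$. The drift after time $q$ totals at most $C\delta(q)$, which tends to zero. So this last condition fails with probability at most $e^{-c/\tau}$, and the bounds on $I_-$ follow.

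The lower bound on $I_+$ follows from $I_+\ge\mathbb E[m\,n_-]$ and (4.1).

For the upper bound, put $r=\kappa-X_q$ and $B^*=\sup_{q\le s\le1}|B_s-B_q|$. The drift is nonnegative and $m_1\le(\kappa-X_1)_+/\eta$. Hence at every time
$$m(q,y)\le\eta^{-1}\,\mathbb E(\kappa-y-B_\tau)_+ .$$
In particular, $m_s\le(r_++B^*+\sqrt\tau)/\eta$ for $s\ge q$. Once $\delta(q)\le\eta/2$, this gives
$$X_1-\kappa\le-r+\tfrac12r_++2B^*+\sqrt\tau .$$
The last two displays imply $m_q\,\mathbb E[(Y-\kappa)_+\mid X_q]\le C\tau e^{-cr^2/\tau}$. Integration against the bounded density $P(q,\cdot)$ gives $I_+\le C\tau^{3/2}$. ∎

### D. The gap is closed for $\kappa<0$

Let $\kappa<0$. If $\eta$ were positive, (4.4) and Lemma 4 would give $DF\le b\tau+C\tau^{3/2}<0$ near $q=1$. This contradicts $\mathcal F\ge0$. Therefore **$\eta=0$ whenever $\kappa<0$**, and by (3.9) the density is positive on all of $(-\infty,\kappa)$.

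To see how it vanishes at $\kappa$, let $q'$ be the first point of $\mathcal S$ with $q'\ge q$. Then $\xi\le\xi(q)$ on $[0,q')$. By (4.3),
$$\frac1{D(q')}-\frac1{D(0)}=\int_0^{q'}\frac\xi{D^2}\,ds\le\frac{C\,\xi(q)}{\sqrt{D(q')}}.$$
Consequently $\xi(q)\ge c/\sqrt{D(q)}$ for $q$ near $1$.

Take $y=\kappa-h$ with $h$ small, and choose $q$ so that $D(q)=4h^2$. Then $\xi(q)\ge c/h$. The set $\mathcal A=\{s\le q:\xi(s)\ge\xi(q)/2\}$ has $d\xi$-mass at least $\xi(q)/2$. Its points are close to $1$ and satisfy $\ell(s)\ge\xi(q)/2$.

Call $s\in\mathcal A$ *good* if $|\tilde B_s|\le\sqrt{D(s)}/4$. Since $\operatorname{Var}\tilde B_s\le1-s$, a given $s$ fails to be good with probability at most $2e^{-\ell(s)/32}\le2e^{-\xi(q)/64}$. At a good time we have $|\tilde B_s+sy-\kappa|\le\sqrt{D(s)}$, so (3.4) gives $\varphi(s,\tilde B_s+sy)\ge1/4$.

By Markov's inequality, the good times carry at least half the mass of $\mathcal A$, except with probability $4e^{-\xi(q)/64}$. When they do, the integral in (3.9) is at least $\xi(q)/16$. Thus $\rho(\kappa-h)\le Ce^{-c/h}$, which proves part 3 of Theorem 1.

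## V. The Edge of the Gap

In this section $\kappa\ge0$, so $\eta>0$, and $q$ is close to $1$. Put
$$\nu=1\ \text{ if }\kappa>0,\qquad\nu=3/2\ \text{ if }\kappa=0 .$$
Then $b\tau+\alpha I_+\asymp\tau^\nu$. From (3.10), (4.4) and Lemma 4,
$$\int_q^1\Theta\,ds\le C\tau^{\nu+1}\ \text{ for all }q,\qquad\int_q^1\Theta\,ds\ge c\tau^{\nu+1}\ \text{ for }q\in\mathcal S.\tag{5.1}$$
Since $\Theta$ is nonincreasing, this implies
$$\Theta(q)\le C\tau^\nu\ \text{ for all }q,\qquad\Theta(q)\ge c\tau^\nu\ \text{ for }q\in\mathcal S.\tag{5.2}$$
Lemma 3 supplies the preliminary bounds
$$\xi(q)\le C\tau^{-0.64},\qquad\delta(q)\le C\tau^{0.36}.\tag{5.3}$$

### A. The comoving frame

At $y_0$ the slope of $u_\eta$ jumps from $0$ to $2a$, where $a=1/g$. We remove the mean slope by setting
$$Z_q=X_q-y_0+a\delta(q),\qquad\bar\varphi(q,x)=\varphi\big(q,\,x+y_0-a\delta(q)\big)-ax .$$
Then $|\partial_x\bar\varphi|\le a$ and $Z_1=X_1-y_0$. Furthermore,
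$$dZ=\xi\,\partial_x\bar\varphi\,dq+dB,\qquad\partial_q\bar\varphi=-\tfrac12\partial_x^2\bar\varphi-\tfrac12\xi\big((\partial_x\bar\varphi)^2-a^2\big).$$
The terminal value satisfies $0\le a|x|-\bar\varphi(1,x)\le a^2x^2$. We therefore compare $\bar\varphi$ with
$$\Xi(q,x)=\sup_{|v|\le a}\mathbb E\Big[a\Big|x+\int_q^1\xi v\,ds+B_1-B_q\Big|-\frac12\int_q^1\xi\,(v^2+a^2)\,ds\Big].$$
This function is even, convex and $a$-Lipschitz in $x$. The field $\bar\varphi$ has the same representation with its own terminal value. Using (5.3), we get
$$a|x|\le\Xi\le a|x|+a\sqrt\tau,\qquad0\le\Xi-\bar\varphi\le C(x^2+\tau^{0.72}).\tag{5.4}$$
The first lower bound comes from the controls $v=\pm a$, and the first upper bound from $2a|v|\le v^2+a^2$. In particular, $\xi\,(\Xi-\bar\varphi)\le C$ for $|x|\le\tau^{1/3}$.

From now on $\pi$ is regarded as a function of $x$. With $\lambda=\xi(q)$ and $\sigma=2a$, the bounds (3.8) take the symmetric form
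$$1-\pi\le e^{-\xi(\bar\varphi+ax)},\qquad\pi\le e^{-\xi(\bar\varphi-ax)}.\tag{5.5}$$

As in (3.6), the density of $Z_q$ is $\bar P=e^{\xi\bar\varphi}\,T$, where
$$T(q,x)=e^{-\Lambda(q)}G(x-Z_0,q)\,\mathbb E\exp\Big(-\int_{[0,q]}\bar\varphi\Big(s,\ \tilde B_s+\big(1-\tfrac sq\big)Z_0+\tfrac sq\,x\Big)\,d\xi(s)\Big).\tag{5.6}$$
Here $\Lambda(q)=\frac12a^2\int_0^q\xi^2$, and $\tilde B$ is now a standard bridge on $[0,q]$. Let $T_0$ be the same expression with $\Xi$ in place of $\bar\varphi$ and $0$ in place of $Z_0$. Put
$$p(q)=T_0(q,0)>0 .$$
Appendix C proves that this single function controls the density near the edge.

**Lemma 5.** *For $q$ close to $1$ and $q\le s<1$:*

(a) *$c\,p(q)\,e^{-a\xi(q)|x|}\le T(q,x)\le Cp(q)$ for $|x|\le\tau^{1/3}$.*

(b) *$p(s)\le p(q)\exp\big(-\frac12a^2\xi(q)^2(s-q)\big)$.*

(c) *If $\xi(s)\sqrt{1-q}\le K$, then $p(s)\ge c_K\,p(q)$, with $c_K>0$ independent of $q$ and $s$.*

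### B. The sharp upper bound on the order parameter function

If $|Z_q|>\tau^{1/3}$, then by (5.3) the process ends on the other side of the origin with probability $O(\tau^{10})$. For $|x|\le\tau^{1/3}$, (5.5) and Lemma 5(a) give $\bar P\min(\pi,1-\pi)\le Cp\,e^{-a\xi|x|}$. Therefore, when $\xi(q)>0$,
$$\Theta(q)\le C\,p(q)/\xi(q)+O(\tau^{10}).\tag{5.7}$$

Suppose now that $\xi(q)\sqrt\tau\ge1$, and put $t=\xi(q)^{-2}\le\tau$. By (5.4) and (5.5), there is a constant $K$ such that $\pi(q,x)\ge1/2$ on $[K\sqrt t,\tau^{1/3}]$ and $\pi(q,x)\le1/2$ on the reflected interval.

During $[q-t,q]$ the drift of $Z$ totals at most $a\sqrt t$. So from any $Z_{q-t}=x$ with $|x|\le\sqrt t$, the point $Z_q$ falls in each of these two intervals with probability at least $c$. Hence $\pi(1-\pi)(q-t,x)\ge c$ for such $x$. By (5.4) and Lemma 5(a,b), we also have $\bar P(q-t,x)\ge c\,p(q-t)\ge c\,p(q)$ there. With (5.2), this gives
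$$p(q)/\xi(q)=p(q)\sqrt t\le C\,\Theta(q-t)\le C\tau^\nu .\tag{5.8}$$

If in addition $q\in\mathcal S$, combine (5.1), (5.7), Lemma 5(b) and (5.8):
$$c\tau^{\nu+1}\le\int_q^1\Theta\,ds\le C\,\frac{p(q)}{\xi(q)}\int_q^1e^{-a^2\xi(q)^2(s-q)/2}\,ds+O(\tau^{11})\le\frac{C\tau^\nu}{\xi(q)^2}+O(\tau^{11}).$$
Thus $\xi(q)^2\tau\le C$ on $\mathcal S$. Since $\xi$ is locally constant off $\mathcal S$,
$$\xi(q)\le C\tau^{-1/2}\quad\text{for all }q<1.\tag{5.9}$$

### C. The exponents

By (5.9), there is a constant $L$ with
$$|Z_1-Z_q-(B_1-B_q)|\le L\sqrt\tau .\tag{5.10}$$
Lemma 5(a) and (5.4) now give
$$\bar P(q,x)\le Cp(q)\,e^{C|x|/\sqrt\tau}\quad(|x|\le\tau^{1/3}),\qquad\bar P(q,x)\ge c\,p(q)\quad(|x|\le\sqrt\tau).\tag{5.11}$$

Put $h=(2L+1)\sqrt\tau$. Consider $\pi(1-\pi)(q,x)$ and $\mathbb P(-h<Z_1<0\mid Z_q=x)$. By (5.10), both are at most $Ce^{-cx^2/\tau}$, and both are at least $c$ when $|x|\le\sqrt\tau$. Integrating against (5.11),
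$$c\,p(q)\sqrt\tau\ \le\ \Theta(q),\ \ \rho\big((y_0-h,y_0)\big)\ \le\ C\,p(q)\sqrt\tau+O(\tau^{10}),\tag{5.12}$$
where the bounds hold for each of the two middle quantities.

By (5.2), $p(q)\le C\tau^{\nu-1/2}$ for all $q$, and $p(q)\ge c\tau^{\nu-1/2}$ on $\mathcal S$. The support $\mathcal S$ accumulates at $1$. Otherwise $\xi$ would be bounded, and Lemma 5(c) would keep $p$ away from zero.

For $q\notin\mathcal S$, let $q'$ be the last point of $\mathcal S$ before $q$. Then $\xi(q)=\xi(q')$. By (5.9) and Lemma 5(c),
$$p(q)\ge c\,p(q')\ge c\,(1-q')^{\nu-1/2}\ge c\tau^{\nu-1/2}.$$
We conclude that, for all $q$ near $1$ and all small $h$,
$$p(q)\asymp\tau^{\nu-1/2},\qquad\rho\big((y_0-h,y_0)\big)\asymp h^{2\nu}.\tag{5.13}$$

Since $\rho(y)/G(y,1)$ is nonincreasing,
$$\frac ch\,\rho\big((y_0-h,y_0)\big)\le\rho(y_0-h)\le\frac Ch\,\rho\big((y_0-2h,y_0)\big).$$
Hence
$$\rho(y_0-h)\asymp h^{2\nu-1}.$$
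This is the linear law for $\kappa>0$ and the quadratic law for $\kappa=0$.

It remains to bound the OPF from below. Suppose that $\xi(1-\theta\tau)\le\tau^{-1/2}$ for some $0<\theta<1$. Lemma 5(c) with $K=1$ gives $p(1-\theta\tau)\ge c\,p(q)$, with $c$ independent of $\theta$. For a sufficiently small fixed $\theta$, this contradicts (5.13). So $\xi(1-\theta\tau)>\tau^{-1/2}$ for all small $\tau$. Together with (5.9), this proves Theorem 2.

### D. The weight of the Dirac peak

Take $q\in\mathcal S$, and write $\bar B=B_1-B_q$. By (3.10),
$$\int_q^1\xi F\,ds=\xi(q)\mathcal F(q)+\int_{(q,1)}\mathcal F\,d\xi=0 .$$
Integrating (3.11) over $[q,1]$ and using $dm=\chi\,dB$, we obtain
$$\alpha\,\mathbb E[\bar B\,m_1]=(b-1/\eta)\,\tau+o(\tau).\tag{5.14}$$

By (3.7), $m_1=2a\,\mathbf 1\{Z_1>0\}+k(X_1)$, where $k$ is Lipschitz with $k'=-\eta^{-1}\mathbf 1_{(y_0,\kappa)}$. We treat the two parts separately.

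Given $Z_q=x$, the mean of $\bar B\,\mathbf 1\{Z_1>0\}$ is at most $\sqrt{\tau\min(\pi,1-\pi)}\le C\sqrt\tau\,e^{-cx^2/\tau}$ in absolute value. By (5.11), the jump contributes $O(p(q)\tau)+O(\tau^{10})=o(\tau)$ to (5.14).

For the Lipschitz part, write
$$X_1=X_q+\delta(q)m_q+\bar B+\int_q^1\xi\,(m_s-m_q)\,ds .$$
The last term has $L^2$ norm at most $\delta(q)\|m_1-m_q\|_2=o(\sqrt\tau)$. Gaussian integration by parts therefore gives
$$\mathbb E[\bar B\,k(X_1)]=\tau\,\mathbb E\,k'\big(X_q+\delta(q)m_q+\bar B\big)+o(\tau)=-\frac\tau\eta\,\rho(\{\kappa\})+o(\tau).$$
In the second step we used that $X_1$ has no atoms. Letting $q\to1$ along $\mathcal S$ in (5.14), we find
$$\alpha\rho(\{\kappa\})=1-b\eta=1-\alpha\kappa\eta\,m_0 .\tag{5.15}$$
This equals $1$ for $\kappa=0$ and is smaller than $1$ for $\kappa>0$. It is positive because $\mathbb Em_1=m_0>0$. The proof of Theorem 1 is complete. ∎

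## VI. Conclusions and Outlook

The ground state proposed in [7,8] has the predicted gap for $\kappa\ge0$, and the predicted linear edge for $\kappa>0$. The latter range includes the point at which the theory was compared with simulation.

Zero margin is different. By (5.15), the stored patterns there supply exactly one contact per synapse. The term of order $1-q$ drops out of the sum rule, and the edge becomes quadratic. This corrects the linear behavior reported in [8] for $\kappa=0$, $\alpha=3$. Our statement concerns $h\to0$ after $N\to\infty$, so it does not rule out a nearly linear shape on the scale of a figure. For $\kappa<0$, a solution with $\eta>0$ is impossible, although the density is so small near $\kappa$ that it could be mistaken for a gap.

Some questions remain. We have not shown that the ratios in our two-sided bounds converge, nor determined the exact decay for $\kappa<0$. Theorem 2 implies that the OPF takes infinitely many values. It does not show that $\mathcal S$ is an interval, so the conjecture of [8] that the ground state is a phase of the classic Parisi type is not decided here.

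## Appendix A: The zero temperature limit

*Proof of (2.3).* Let $W=\int\xi v\,dq+\eta z$, and call $\mathbb E[\int\xi v^2dq+\eta z^2]$ the cost of $(v,z)$. For any square integrable martingale $R_q=R_0+\int_0^q\tilde\psi\,dB$,
$$2\,\mathbb E[WR_1]=2\,\mathbb E\Big[\int\xi vR\,dq+\eta zR_1\Big]\le\text{cost}+D(0)R_0^2+\int D\,\mathbb E\tilde\psi^2dq .$$
Optimizing over $R$ gives $\|W\|_D^2\le\text{cost}$.

Conversely, let $\|W\|_D<\infty$. Set $v_q=w/D(0)+\int_0^q\psi D^{-1}dB$, and $z=v_1$ if $\eta>0$. Integration by parts gives
$$\int_0^t\xi v\,dq+D(t)v_t=w+\int_0^t\psi\,dB,$$
$$\mathbb E\Big[\int_0^t\xi v^2dq+D(t)v_t^2\Big]=\frac{w^2}{D(0)}+\int_0^t\frac{\mathbb E\psi^2}{D}\,dq .$$
If $\eta=0$, then $D(t)v_t\to0$ in $L^2$ as $t\to1$. In either case $(v,z)$ produces $W$ at a cost of at most $\|W\|_D^2$. ∎

*Proof of Proposition 1.* First let $U$ be bounded and Lipschitz. With probability tending to one, the pattern matrix has norm $O(\sqrt N)$. Then $N^{-1}\sum U(\Delta^\mu)$ varies by $O(\theta)$ on a cap of radius $\theta\sqrt N$, whose measure is at least $(\theta/3)^N$. So its maximum differs from the left side of (2.4) by an amount that vanishes as $N\to\infty$ and then $\beta\to\infty$.

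For the upper bound, take any $D\in\mathcal D$. The function $\min(D,\beta\tau)$ is admissible in (2.4). By monotonicity of $\Psi_U$, its value there is at most $\mathcal P_U(D)$.

For the lower bound, let $D$ be admissible in (2.4), so that $D\le\beta\tau$. Then
$$\Psi_U(D+\theta)\le\Psi_U(D)+C\theta,\qquad\frac1{D+\theta}\le\frac1D-\frac1{\beta\tau}+\frac1{\beta\tau+\theta}.$$
The integral of the last term vanishes as $\beta\to\infty$. Letting $\theta\to0$ afterwards, we see that the maximum converges to $\inf\mathcal P_U$.

To treat the step, choose Lipschitz ramps with
$$u(\cdot-\theta)\le u^-\le u\le u^+\le u(\cdot+\theta).$$
Adding $\pm\theta$ to $W$ changes $\|W\|_D^2$ by $(\theta^2\pm2\theta w)/D(0)$. Only those $W$ with $w^2\le CD(0)$ matter in (2.3). Hence $\Psi_{u^\pm+\omega}(D)\to\Psi_{u+\omega}(D)$ as $\theta\to0$, uniformly over $D(0)\ge c$. Since $\int dq/D\ge1/D(0)$, only such $D$ matter in the infimum. This proves the first two assertions.

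Now let $\varepsilon>0$, and take a minimizing sequence $D_j$. The values $D_j(0)$ are bounded away from zero. They are also bounded above. Otherwise the constant $W=D_j(0)^{1/4}$ would give $\Psi_u(D_j)\to1$ along a subsequence, contradicting $\varepsilon>0$. By concavity, a subsequence converges locally uniformly on $[0,1)$ to some $D\in\mathcal D$.

Given $W$ with $\|W\|_D<\infty$, test (2.3) for $D_j$ with $w+\theta+\int_0^t\psi\,dB$. Let $j\to\infty$, then $t\to1$, then $\theta\downarrow0$. This shows that $\liminf\Psi_u(D_j)\ge\Psi_u(D)$. Fatou's lemma handles $\int dq/D_j$, so $D$ is a minimizer.

Finally, a constant $D\equiv\eta$ gives
$$\mathcal P_u=\alpha+\frac1{2\eta}\Big(1-\alpha\,\mathbb E\min\{2\eta,(\kappa-B_1)_+^2\}\Big).$$
If $\alpha>\alpha_c(\kappa)$, this is smaller than $\alpha$ for large $\eta$. ∎

## Appendix B: Proof of Lemma 1

We first show that every maximizing sequence $W_j$ for $\Psi_u(D)$ converges to $W=Y-B_1$ in the norm $\|\cdot\|_D$.

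Realize $W_j$ by controls $(v^j,z^j)$ as in Appendix A, and put $X^j_t=B_t+\int_0^t\xi v^j\,ds$. For $t<1$, the definition of $\varphi(t,\cdot)$ and Itô's formula give
$$\mathbb Eu(B_1+W_j)-\tfrac12\|W_j\|_D^2\le\varphi(0,0)-\tfrac12\,\mathbb E\int_0^t\xi\,\big(v^j_s-m(s,X^j_s)\big)^2ds .$$
So the last term tends to zero. Since $m$ is Lipschitz in $y$ on $[0,t]$, Gronwall's inequality gives $X^j_t\to X_t$ in $L^2$. The costs are bounded, so $\mathbb E(\int_t^1\xi v^j\,ds)^2\le C\,(D(t)-\eta)$. Hence $X_1^j\to X_1$ in $L^2$.

If $\eta=0$, this says that $B_1+W_j\to Y$. If $\eta>0$, near-optimality also forces
$$u_\eta(X^j_1)-u(B_1+W_j)+\frac{(B_1+W_j-X_1^j)^2}{2\eta}\to0\quad\text{in }L^1 .$$
The function $y'\mapsto u(y')-(y'-y)^2/2\eta$ is upper semicontinuous and tends to $-\infty$ at infinity. It has a unique maximizer for $y\ne y_0$, and $X_1\neq y_0$ almost surely. So again $B_1+W_j\to Y$ in probability.

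Consequently $W_j\to W$ weakly for $\|\cdot\|_D$, and $\limsup\mathbb Eu(B_1+W_j)\le\mathbb Eu(Y)$. Since the sequence is maximizing, $\limsup\|W_j\|_D\le\|W\|_D$. The convergence is therefore strong.

Now perturb $u$ to $u+t\omega$, or $D$ to $D+t\zeta$. In the second case,
$$\frac1{D+t\zeta}=\frac1D-\frac{t\zeta}{D^2}+O\Big(\frac{t^2}D\Big).$$
Inserting $W$ into the perturbed problem bounds its value from below. A $t^2$-optimizer of the perturbed problem bounds it from above, up to $t^2$. As $t\to0$, these optimizers form a maximizing sequence for the unperturbed problem, so they converge to $W$. The two bounds thus agree to first order in $t$. Substituting $w=D(0)m_0$ and $\psi=D\chi$ gives the stated derivatives. ∎

## Appendix C: Proof of Lemma 5

We use two facts about a centered Gaussian measure and an even log-concave function $f\ge0$. Anderson's inequality [22] says that translating $f$ cannot increase its mean. Hargé's inequality [23] says that $\mathbb E[fk]\le\mathbb Ef\;\mathbb Ek$ for convex $k$. They will be applied to the functional $f(\tilde B)=\exp(-\int\Xi(s,\tilde B_s)\,d\xi)$.

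*Part (a).* Both $\bar\varphi$ and $\Xi$ are $a$-Lipschitz, and $\int_{[0,q]}(1-s/q)\,d\xi\le D(0)/q$. Removing $Z_0$ from (5.6) therefore changes $T$ by a bounded factor. Removing $x$ changes it by a factor of at most $Ce^{a\xi(q)|x|}$. Since $\bar\varphi\le\Xi$, the lower bound follows. The same lower bound holds for $T_0$.

For the upper bound, (5.4) gives
$$\Xi(s,x)-\bar\varphi(s,x)\le\theta(s)\,x^2+C(1-s)^{0.72},$$
with $\theta(s)$ equal to a fixed constant $C_0$ for $s>q_*$. For $s\le q_*$ we may take $\theta(s)$ to be an arbitrarily small constant, at the price of increasing $C$, because $\Xi-\bar\varphi\le C(1+|x|)$. Choose first $q_*$ and then that small constant so that
$$2\int_{[0,1)}\theta(s)(1-s)\,d\xi(s)\le\tfrac14 .$$

By (5.3), $\int(1-s)^{0.72}d\xi<\infty$, and $x^2\xi(q)\le C$ for $|x|\le\tau^{1/3}$. For these $x$, it follows that
$$T(q,x)\le Ce^{-\Lambda(q)}\,\mathbb E\Big[e^{Q}\exp\Big(-\int_{[0,q]}\Xi\big(s,\tilde B_s+\tfrac sq\,x\big)\,d\xi\Big)\Big],$$
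where
$$Q=2\int_{[0,q]}\theta(s)\tilde B_s^2\,d\xi(s).$$
The nonnegative quadratic form $Q$ has mean at most $1/4$. Hence $\mathbb Ee^Q\le\sqrt2$, and the bridge measure weighted by $e^Q$ is, after normalization, again centered Gaussian. Anderson's inequality for this measure lets us set $x=0$. Hargé's inequality for the bridge measure then removes $e^Q$ at the cost of a factor $\sqrt2$. This gives $T(q,x)\le Cp(q)$.

*Parts (b) and (c).* By the Markov property,
$$p(s)=e^{\Lambda(q)-\Lambda(s)}\int T_0(q,x)\,G(x,s-q)\,\mathbb E\exp\Big(-\int_{(q,s]}\Xi(t,\hat B_t)\,d\xi(t)\Big)\,dx,$$
where $\hat B$ is a Brownian bridge from $(q,x)$ to $(s,0)$.

We have $\Xi\ge0$, and Anderson's inequality gives $T_0(q,x)\le p(q)$. This proves (b).

For (c), restrict the integral to $|x|\le\sqrt{s-q}$. There $T_0(q,x)\ge c\,e^{-aK}p(q)$. By Jensen's inequality and (5.4), the bridge expectation is at least $e^{-CK}$. Finally, $\Lambda(s)-\Lambda(q)\le a^2K^2/2$. ∎
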